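# When Are Local Linear Decision Rules Enough in Multistage Sample Robust Optimization? A Causally Simple Answer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decision rule approximations of sample robust optimization need feasible affine policies in small neighborhoods of the data. Dai and Ho (2026) proved that, for two-stage problems on a polyhedral support, such policies exist for every feasible recourse system exactly when the support is simple. They left the multistage case open. We settle it for every horizon and every closed convex support. The deciding property, which we call causal simpleness, is that each normal cone is simplicial and that the information of each stage is closed under taking positive parts with respect to that cone. On compact supports, and within a natural class of problems with bounded decisions, the same property is necessary and sufficient for the asymptotic optimality of multi-policy and piecewise linear approximations. For polyhedra, it amounts to counting the directions of truncated edges. Ellipsoids have the property, while no nontrivial budgeted uncertainty set other than the simplex has it once information arrives in two or more steps. We also verify local feasibility at a point of a polyhedral support by one linear program.

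## 1 Introduction

Multistage stochastic linear programs describe decisions that are revised as information arrives. When the distribution is known only through sample paths, sample robust optimization protects the decisions against small perturbations of each path (Bertsimas et al., 2023). The resulting problem ranges over arbitrary policies, so in computations it is restricted to linear or piecewise linear decision rules (Ben-Tal et al., 2004; Thomä et al., 2024). One would like the cost of this restriction to vanish as the sample grows.

For two stages, this is well understood. Bertsimas et al. (2022) attach an affine policy to each sample and prove asymptotic optimality, provided that feasible affine policies exist near every point of the support. Dai and Ho (2026) show that, on a polyhedral support, this proviso follows from plain feasibility for all recourse systems if and only if the support is simple. Leclère (2026) characterizes when a single affine policy is exact on the whole support, again for two stages. With more stages, optimality of affine policies is known for special models (Bertsimas et al., 2010), and Dai and Ho list a geometric characterization as their first open problem.

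The difficulty is that an early decision must be compatible with every continuation of the observed history. The worst continuation varies with the history, so the set of feasible pairs of histories and decisions need not be convex. Interpolation between feasible decisions, which proves the two-stage theorem, then produces policies that look into the future. In fact, simpleness is no longer sufficient, even for a polygon.

We show that the missing condition concerns the order that a normal cone induces on linear functionals. It guarantees that each constraint inherited from later stages has a least supergradient whenever it has a supergradient at all. This property survives backward induction and replaces interpolation.

Our results are as follows.

1. For every horizon, every closed convex support and every point of it, we prove that all feasible recourse systems admit a local linear policy if and only if the point is *causally simple*. The characterization of Dai and Ho is the case of one observation and a polyhedral support.
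2. On compact causally simple supports, the local policies can be chosen consistently across paths with a common history. We deduce the asymptotic optimality of two decision rule approximations, without relatively complete recourse or a Slater condition. On every other compact convex support, both can fail under the uniform distribution.
3. We reduce causal simpleness of a polyhedron to an edge count and classify the budgeted uncertainty sets. We also determine the compact supports on which one linear policy always suffices.
4. We test local feasibility at a point of a polyhedral support by a single linear program. The two-stage algorithm of Dai and Ho solves up to quadratically many and needs the incident edges.

Section 2 states the problem, and Section 3 gives the characterization. Section 4 treats polyhedral and budgeted supports, Section 5 treats verification, and Section 6 concludes. The longer proofs are in the appendices.

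**Notation.** We write $[N]=\{1,\dots,N\}$ and $e_j$ for a standard basis vector. For a matrix $W$, $W_i$ is a row and $W_E$ is the submatrix with rows in $E$. Vector inequalities and suprema are componentwise. $B(\zeta,\rho)$ is the open ball in the maximum norm. A cone is *simplicial* if it is generated by linearly independent vectors; it need not be full-dimensional, and $\{0\}$ is allowed. For a convex set $C$ and $\zeta\in C$, the inner normal cone is
$$\mathcal N_C(\zeta)=\{a: a^\top(\xi-\zeta)\ge0\ \ \forall \xi\in C\}.$$

## 2 Preliminaries and the Open Question

The uncertainty $\xi=(\xi_1,\dots,\xi_T)\in\mathbb R^d$ is revealed in $T$ blocks. The history at stage $t$ is $\xi_{[t]}=(\xi_1,\dots,\xi_t)\in\mathbb R^{D_t}$, and $S_t$ denotes the set of stage-$t$ histories of a set $S\subset\mathbb R^d$. We identify $\mathbb R^{D_t}$ with the subspace $V_t\subset\mathbb R^d$ of vectors that vanish after block $t$. Thus $V_t$ consists of the linear functionals that are observable at stage $t$.

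The support $\Xi\subset\mathbb R^d$ is closed and convex with nonempty interior. For the geometric results, the last requirement loses nothing: deleting each coordinate that is, on $\Xi$, an affine function of the preceding coordinates changes neither the available information nor the affine rules. Empty blocks are allowed.

A *policy* is a tuple $y=(y_1,\dots,y_T)$ in which the rule $y_t$ is a vector-valued function of $\xi_{[t]}$. It is *linear* if $y(\xi)=y^0+Y\xi$ with $Y$ block lower triangular. For a distribution $\mathbb P$ on $\Xi$, we consider
$$v^\star=\inf\Big\{c^\top x+\mathbb E[q^\top y(\tilde\xi)]\ :\ Ax+Wy(\tilde\xi)+H\tilde\xi\ge h\ \text{ a.s.}\Big\},\tag{1}$$
where $x$ is the first-stage decision and $y$ is a Borel policy. The two-stage problem is the case $T=1$.

Given independent samples $\xi^1,\xi^2,\dots$ from $\mathbb P$ and any norm, put $\mathcal U^i_N=\{\xi\in\Xi:\|\xi-\xi^i\|\le\epsilon_N\}$ and consider
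$$\begin{aligned}\inf_{x,\,y^1,\dots,y^N}\quad& c^\top x+\frac1N\sum_{i=1}^N\sup_{\xi\in\mathcal U_N^i}q^\top y^i(\xi)\\ \text{s.t.}\quad& Ax+Wy^i(\xi)+H\xi\ge h\qquad\forall \xi\in\mathcal U^i_N,\ i\in[N].\end{aligned}\tag{2}$$
If all $y^i$ are one unrestricted policy, this is the sample robust problem of Bertsimas et al. (2023). To obtain finite-dimensional problems, fix for each $N$ a deterministic grid of half-open cubes of side $\delta_N$ in $\mathbb R^d$. The projections of the cubes to $\mathbb R^{D_t}$ are the *stage-$t$ cells*. We study two versions of (2).

- **Multi-policy approximation (MP).** Each $y^i$ is linear. For $t<T$, we require $y^i_t=y^j_t$ whenever $\xi^i_{[t]}$ and $\xi^j_{[t]}$ lie in the same cell.
- **Piecewise linear approximation (PL).** All $y^i$ equal one policy $y$, and each $y_t$ is affine on every stage-$t$ cell.

For $T=1$, MP is exactly the scheme of Bertsimas et al. (2022). For $T>1$, the coupling prevents a rule from exploiting the future of its own sample. The grouping by cells is borrowed from the adapted empirical measure of Backhoff et al. (2022).

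We call a scheme *asymptotically optimal* if, almost surely, its value tends to $v^\star$ and every accumulation point of the first-stage decisions of $o(1)$-optimal solutions is optimal for (1).

Fixing $x$ and setting $b=h-Ax$ gives the *recourse system*
$$Wy+H\xi\ge b.\tag{3}$$
The first two notions below are those of Dai and Ho (2026), with nonanticipative policies.

**Definition 1.** System (3) is *globally feasible* if some policy satisfies it at every $\xi\in\Xi$. No regularity of the policy is required.

**Definition 2.** System (3) is *locally linear feasible* at $\zeta\in\Xi$ if some linear policy is feasible near $\zeta$, that is, on $\Xi\cap B(\zeta,\rho)$ for some $\rho>0$.

**Definition 3.** System (3) is *consistently locally linear feasible* if there are linear policies $y^\zeta$, $\zeta\in\Xi$, such that $y^\zeta$ is feasible near $\zeta$ and the rule $y_t^\zeta$ depends on $\zeta$ only through $\zeta_{[t]}$.

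The known result is the following.

**Theorem 1** (Dai and Ho, 2026, Theorems 2 and 3). *Let $T=1$ and let $\zeta$ be a vertex of a polyhedron $\Xi$. Every globally feasible system is locally linear feasible at $\zeta$ if and only if $\zeta$ is simple, meaning that it lies on exactly $\dim\Xi$ edges.*

> **Central Question:** For an arbitrary horizon, on which convex supports does global feasibility imply locally linear feasibility, and on which are MP and PL asymptotically optimal?

## 3 A Geometric Characterization via Causally Simple Supports

Write $\mathcal N(\zeta)=\mathcal N_\Xi(\zeta)$. Suppose this cone is generated by linearly independent vectors $a_1,\dots,a_k$. The *positive part* of $a=\sum_j\alpha_ja_j$ is
$$a^+=\sum_j\max\{\alpha_j,0\}\,a_j.$$
It does not depend on the scaling of the generators.

**Definition 4.** A point $\zeta\in\Xi$ is *causally simple* if $\mathcal N(\zeta)$ is simplicial and
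$$a\in V_t\cap\operatorname{span}\mathcal N(\zeta)\ \Longrightarrow\ a^+\in V_t\qquad\forall t\in[T].$$
The support is causally simple if all its points are.

In the language of ordered vector spaces, each $V_t$ cuts out a sublattice of $\operatorname{span}\mathcal N(\zeta)$. For $T=1$ this requirement is void, and a vertex of a polyhedron is causally simple exactly when it is simple.

Section 3.1 establishes sufficiency, Section 3.2 shows that simpleness alone fails, and Section 3.3 establishes necessity. Proofs not given here are in Appendix A.

### 3.1 Sufficiency: Local Linear Policies and Asymptotic Optimality

**Theorem 2.** *Let (3) be globally feasible on $\Xi$.*

*(i) The system is locally linear feasible at every causally simple point.*

*(ii) If $\Xi$ is compact and causally simple, the system is consistently locally linear feasible.*

To turn part (ii) into a convergence result, we use four assumptions.

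- **B1.** $\epsilon_N\to0$, $\delta_N\to0$ and $N\delta_N^{D_{T-1}}\to\infty$, where $D_0=0$.
- **B2.** $\Xi$ is compact. There is $R>0$ such that $\|(x,y)\|_\infty\le R$ whenever $Ax+Wy+H\xi\ge h$ for some $\xi\in\Xi$.
- **B3.** For some first-stage decision $\bar x$, the recourse system is globally feasible on $\Xi$.
- **B4.** For every $\eta>0$, problem (1) has a feasible solution of cost at most $v^\star+\eta$ whose policy is continuous on $\operatorname{supp}\mathbb P$.

Assumption B3 is the multistage form of assumption A4a of Dai and Ho. The set $\operatorname{supp}\mathbb P$ may be smaller than $\Xi$, and an optimal first-stage decision need not be feasible on all of $\Xi$.

**Theorem 3.** *If $\Xi$ is causally simple and B1–B4 hold, then MP and PL are asymptotically optimal.*

Assumption B4 says nothing about affine policies. It is the property studied by Rockafellar and Wets (1974), and the next proposition is in the spirit of their work.

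**Proposition 1.** *Under B2 and B3, assumption B4 holds in each of the following cases:*

*(i) the blocks $\tilde\xi_1,\dots,\tilde\xi_T$ are independent, which is always so for $T=1$;*

*(ii) $\mathbb P$ is finitely supported;*

*(iii) $\mathbb P$ has a density that is positive on a convex set and zero elsewhere.*

Assumption B4 cannot simply be dropped. Take $T=2$ and $\Xi=[0,1]^2$. Let $\tilde\xi_1$ be uniform and let $\tilde\xi_2$ be the indicator of $\tilde\xi_1>1/2$. Minimizing $x$ subject to $|y_1-\xi_2|\le x\le1$ gives $v^\star=0$. Now take $\delta_N=N^{-1/2}$ and center a stage-1 cell at $1/2$. Almost surely, the first, third and fourth sixths of this cell eventually contain samples. An affine rule that is feasible at these three samples forces $1-2x\le4x$, so both schemes have value at least $1/6$.

### 3.2 A Two-Dimensional Counterexample

**Proposition 2.** *Let $T=2$ and $\Xi=\{\xi\in[0,1]^2:\xi_1+\xi_2\le3/2\}$. The system*
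$$\xi_2\le y_1,\qquad y_1\le1,\qquad y_1\le 3/2-\xi_1$$
*is globally feasible, but it is not locally linear feasible at the vertex $(1/2,1)$.*

*Proof.* The rule $y_1(\xi_1)=\min\{1,3/2-\xi_1\}$ is feasible on $\Xi$. At a point of the upper boundary, where $\xi_2=\min\{1,3/2-\xi_1\}$, no other value is feasible. Any rule that is feasible near $(1/2,1)$ therefore has a kink at $1/2$. ∎

Both $\Xi$ and $\Xi_1$ are simple, so applying Theorem 1 stage by stage would give the wrong answer. Definition 4 detects the failure. The normal cone at $(1/2,1)$ is generated by $a_1=(0,-1)$ and $a_2=(-1,-1)$. The functional $a_1-a_2=(1,0)$ is observable at stage 1, but its positive part $a_1$ is not.

### 3.3 Necessity and Exact Characterization

Every violation of Definition 4 produces an example of about this size. Polynomial or other smooth decision rules do not repair it.

**Theorem 4.** *If $\zeta\in\Xi$ is not causally simple, there is a system $Wy+H(\xi-\zeta)\ge0$ with one scalar decision and at most four rows such that:*

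*(i) the rows bound the decision from both sides, and a continuous policy is feasible on $\Xi$;*

*(ii) no policy whose rules are differentiable at $\zeta$ is feasible near $\zeta$.*

Theorems 2(i) and 4 contain Theorem 1. Together with Theorems 2(ii) and 3, they answer the central question.

**Corollary 1.** *For every horizon and every closed convex support $\Xi$, the following are equivalent:*

*(i) $\Xi$ is causally simple.*

*(ii) Every globally feasible system is locally linear feasible at every point of $\Xi$.*

*If $\Xi$ is compact, they are also equivalent to each of the following:*

*(iii) Every globally feasible system is consistently locally linear feasible.*

*(iv) MP is asymptotically optimal for all problems, distributions, radii and grids satisfying B1–B4.*

*(v) PL is asymptotically optimal for all problems, distributions, radii and grids satisfying B1–B4.*

*Proof.* By Theorems 2 and 3, (i) implies the other statements. Clearly (iii) implies (ii), and (ii) implies (i) by Theorem 4.

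It remains to refute (iv) and (v) when $\Xi$ is compact and some $\zeta$ is not causally simple. Take the system of Theorem 4, zero costs, and the constraint $x=0$. Let $\mathbb P$ be uniform on $\Xi$, let $\epsilon_N=\delta_N=N^{-1/(2d)}$, and center a cube of each grid at $\zeta$. Then B1–B4 hold.

For $0<\theta\le1$, the set $\zeta+\theta(\Xi-\zeta)$ has probability $\theta^d$. Hence $\mathbb P(\|\tilde\xi-\zeta\|<\epsilon_N)\ge\kappa N^{-1/2}$ for some $\kappa>0$, and all $N$ samples miss this ball with probability at most $e^{-\kappa\sqrt N}$. By the Borel–Cantelli lemma, almost surely and for all large $N$, some $\mathcal U_N^i$ contains a neighborhood of $\zeta$ in $\Xi$. In both schemes, $y^i$ is linear near $\zeta$. Both are therefore infeasible for all large $N$, while $v^\star=0$. ∎

## 4 Causal Simpleness of Polyhedral and Budgeted Uncertainty Sets

### 4.1 Geometric Analysis of Polyhedral Supports

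If $v$ is an edge direction at a vertex, we call $v_{[t]}$ its *truncation*. Two nonzero vectors have the same direction if one is a positive multiple of the other. The following test is proved in Appendix B.

**Proposition 3.** *A vertex of a polyhedron $\Xi$ is causally simple if and only if, for every $t\in[T]$, the nonzero stage-$t$ truncations of its edge directions have exactly $\dim\Xi_t$ different directions. A pointed polyhedron is causally simple if and only if all its vertices are.*

The count for $t=T$ is ordinary simpleness, and each earlier stage adds one more count. Products of simple polyhedra, with one factor per stage, pass the test. So do their images under invertible affine maps with block lower triangular linear part, which include autoregressive models with box-bounded noise.

Homogenization turns the local theorem into a global one.

**Corollary 2.** *Let $\Xi$ be compact. Every globally feasible system has a linear policy that is feasible on all of $\Xi$ if and only if $\Xi$ is a polytope whose vertices have exactly $\dim\Xi_t+1$ different stage-$t$ histories for every $t\in[T]$.*

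*Proof.* Let $C=\{(\tau,\tau\xi):\tau\ge0,\ \xi\in\Xi\}$, with $\tau$ revealed at stage 1. If the dual cone $\mathcal N_C(0)$ is simplicial, then $C$ is polyhedral. Its edge directions are then $(1,v)$ for the vertices $v$ of $\Xi$. By Proposition 3, the stated condition therefore says that the apex of $C$ is causally simple.

Suppose it is. If (3) is globally feasible on $\Xi$, then $Wy+H\xi'\ge\tau b$ is globally feasible for $(\tau,\xi')\in C$, by scaling the policy. Theorem 2(i) gives a linear policy $\hat y$ that is feasible near the apex. For a small fixed $\tau>0$, the linear policy $\hat y(\tau,\tau\xi)/\tau$ is feasible on $\Xi$.

Otherwise, take the homogeneous system of Theorem 4 at the apex and restrict it to $\tau=1$. It is globally feasible on $\Xi$. A feasible policy $y^0+Y\xi$ on $\Xi$ would give the feasible linear policy $\tau y^0+Y\xi'$ on $C$, a contradiction. ∎

For $T=1$ the condition says that $\Xi$ is a simplex, in agreement with Bertsimas and Goyal (2012) and Leclère (2026).

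### 4.2 Geometric Analysis of Budgeted Uncertainty Sets

For $0<\Gamma<d$, the two-sided and one-sided budgeted sets (Bertsimas and Sim, 2004) are
$$\Xi^{\pm}=\{\xi:\|\xi\|_\infty\le1,\ \|\xi\|_1\le\Gamma\},\qquad \Xi^{+}=\Xi^\pm\cap\mathbb R^d_+.$$

**Corollary 3.** *Suppose that $0<D_t<d$ for some $t$. Then $\Xi^\pm$ is never causally simple, and $\Xi^+$ is causally simple if and only if $\Gamma\le1$.*

*Proof.* Fix such a $t$. At a causally simple vertex, the different truncated edge directions form a basis of $\mathbb R^{D_t}$. They generate a pointed cone, so the history of the vertex is a vertex of $\Xi_t$.

Spending the budget greedily on the coordinates, in any order, yields a vertex of either set, since the result is a lexicographic maximizer. For $\Xi^\pm$, use the order $d,d-1,\dots,1$. For $\Xi^+$ with non-integer $\Gamma>1$, put coordinate $d$ first and coordinate $1$ in position $\lfloor\Gamma\rfloor+1$.

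In both cases coordinate $d$ is positive. Resetting it to zero preserves the history and frees budget, after which coordinate $1$ can move in both directions. Thus the history is not a vertex of $\Xi_t$. For integer $\Gamma\ge2$, the set $\Xi^+$ is not even simple (Dai and Ho, 2026, Corollary 5).

Finally, let $\Gamma\le1$, so that $\Xi^+$ is a simplex, and consider any stage, with history dimension $k$. At the vertex $0$, and at $\Gamma e_i$ with $i>k$, the truncated directions are $e_1,\dots,e_k$. At $\Gamma e_i$ with $i\le k$, they are $-e_i$ and $e_j-e_i$ for $j\in[k]\setminus\{i\}$. Proposition 3 applies. ∎

Dai and Ho restore simpleness of $\Xi^+$ by moving to a non-integer budget. Corollary 3 shows that this remedy is specific to two stages. Other polyhedral perturbations can fail too. With two scalar observations, all vertices of a causally simple polygon lie over the endpoints of $\Xi_1$. Such a polygon has at most four vertices, so these polygons cannot approximate the pentagon of Proposition 2.

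Rounding the support does work. If $\mathcal N(\zeta)$ is a ray, then $a^+\in\{a,0\}$, so $\zeta$ is causally simple. Hence every convex body with a unique supporting hyperplane at each boundary point is causally simple for every horizon. This covers ellipsoids and $\ell_p$-balls with $1<p<\infty$. It also covers the union of all Euclidean balls of a small fixed radius inside a given convex body, which approximates that body arbitrarily well.

## 5 Verifying Locally Linear Feasibility by One Linear Program

On a support that is not causally simple, a particular system may still be locally linear feasible. Let $\Xi=\{\xi:G\xi\ge g\}$, and let $G^\zeta$ consist of the rows of $G$ that are active at $\zeta$. We do not know beforehand which rows of (3) must be tight. A scaling variable removes this difficulty, as in Freund et al. (1985).

**Proposition 4.** *System (3) is locally linear feasible at $\zeta$ if and only if there exist a vector $u$, a block lower triangular matrix $Y$, a matrix $\Lambda\ge0$ and a scalar $\tau\ge1$ with*
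$$\|W_iY+H_i-\Lambda_iG^\zeta\|_\infty\le W_iu+\tau(H_i\zeta-b_i)\qquad\text{for every row } i.$$

*Proof.* The rows of $G^\zeta$ generate $\mathcal N(\zeta)$. By Lemma A.1, the policy $y^\circ+Y(\xi-\zeta)$ is feasible near $\zeta$ exactly when $y^\circ$ solves (3) at $\zeta$ and the left side above can be made zero in every tight row. Given a solution of the displayed inequalities, take $y^\circ=u/\tau$. Conversely, given such a policy, take $u=\tau y^\circ$ with $\tau$ large enough for the rows that have positive slack. ∎

This is a linear feasibility problem of size polynomial in the inequality description of $\Xi$ and the data of (3). It needs no list of edges, and it applies to every horizon.

## 6 Conclusion and Future Work

Causal simpleness determines when feasibility of a multistage linear system implies the existence of local linear policies. This characterization holds for all closed convex supports. On compact supports, it also determines when MP and PL are asymptotically optimal throughout the class B1–B4.

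The convergence theorem assumes a compact support and bounded decisions, which the two-stage polyhedral result of Bertsimas et al. (2022) does not need. We have not removed these assumptions, and we give no convergence rate. The questions of Dai and Ho on random and integer recourse also remain.

## References

Aliprantis, C. D. and Tourky, R. (2007). *Cones and Duality*. American Mathematical Society.

Backhoff, J., Bartl, D., Beiglböck, M. and Wiesel, J. (2022). Estimating processes in adapted Wasserstein distance. *Annals of Applied Probability* 32(1), 529–550.

Ben-Tal, A., Goryashko, A., Guslitzer, E. and Nemirovski, A. (2004). Adjustable robust solutions of uncertain linear programs. *Mathematical Programming* 99(2), 351–376.

Bertsimas, D. and Goyal, V. (2012). On the power and limitations of affine policies in two-stage adaptive optimization. *Mathematical Programming* 134(2), 491–531.

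Bertsimas, D., Iancu, D. A. and Parrilo, P. A. (2010). Optimality of affine policies in multistage robust optimization. *Mathematics of Operations Research* 35(2), 363–394.

Bertsimas, D., Shtern, S. and Sturt, B. (2022). Two-stage sample robust optimization. *Operations Research* 70(1), 624–640.

Bertsimas, D., Shtern, S. and Sturt, B. (2023). A data-driven approach to multistage stochastic linear optimization. *Management Science* 69(1), 51–74.

Bertsimas, D. and Sim, M. (2004). The price of robustness. *Operations Research* 52(1), 35–53.

Dai, L. and Ho, C. P. (2026). When is two-stage sample robust optimization asymptotically optimal? A simple perspective. arXiv:2608.22999.

Freund, R. M., Roundy, R. and Todd, M. J. (1985). Identifying the set of always-active constraints in a system of linear inequalities by a single linear program. Working paper, MIT Sloan School of Management.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49, 263–265.

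Leclère, V. (2026). When is affine recourse universally exact in two-stage robust linear programs? arXiv:2612.13389.

Michael, E. (1956). Continuous selections I. *Annals of Mathematics* 63, 361–382.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Rockafellar, R. T. and Wets, R. J.-B. (1974). Continuous versus measurable recourse in N-stage stochastic programming. *Journal of Mathematical Analysis and Applications* 48, 836–859.

Thomä, S., Schiffer, M. and Wiesemann, W. (2024). A note on piecewise affine decision rules for robust, stochastic, and data-driven optimization. arXiv:2409.10295.

Zhen, J., den Hertog, D. and Sim, M. (2018). Adjustable robust optimization via Fourier–Motzkin elimination. *Operations Research* 66(4), 1086–1100.

## Appendix A. Proofs of Results in Section 3

When $\zeta$ is fixed, we write $\mathcal N=\mathcal N(\zeta)$, and $a\preceq a'$ means $a'-a\in\mathcal N$. The cone $\mathcal N$ is pointed because $\Xi$ has interior points. The inner normal cone of $\Xi_t$ at $\zeta_{[t]}$ is $\mathcal N_t=\mathcal N\cap V_t$.

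### A.1 Proof of Theorem 2

**Lemma A.1.** *The linear policy $y^\circ+Y(\xi-\zeta)$ is feasible near $\zeta$ if and only if $y^\circ$ solves (3) at $\zeta$ and $(W_iY+H_i)^\top\in\mathcal N$ for every row $i$ that is tight there. If a policy with rules differentiable at $\zeta$ is feasible near $\zeta$, so is its linearization.*

*Proof.* Strict rows remain strict near $\zeta$. The slack of a tight row is $(W_iY+H_i)(\xi-\zeta)$. By convexity, it is nonnegative on $\Xi$ near $\zeta$ exactly when it is nonnegative on all of $\Xi$. For the last claim, differentiate the slack of each tight row along the segment from $\zeta$ to an arbitrary $\xi\in\Xi$. ∎

**Lemma A.2.** *Let $\zeta$ be causally simple and $t\in[T]$.*

*(i) The cone $\mathcal N_t$ is generated by vectors whose coordinates relative to $a_1,\dots,a_k$ have disjoint supports. In particular, it is simplicial.*

*(ii) For every $\gamma\in\mathbb R^d$, the set $V_t\cap(\gamma+\mathcal N)$ is empty or a translate of $\mathcal N_t$.*

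*Proof.* In the coordinates relative to $a_1,\dots,a_k$, the order $\preceq$ on $\operatorname{span}\mathcal N$ is componentwise. The space $U=V_t\cap\operatorname{span}\mathcal N$ is closed under the componentwise minimum $a\wedge a'=a-(a-a')^+$.

(i) Let $p,p'$ span different extreme rays of the pointed polyhedral cone $\mathcal N_t$. The vectors $p\wedge p'$, $p-(p\wedge p')$ and $p'-(p\wedge p')$ all belong to $\mathcal N_t$. Hence $p\wedge p'$ lies on both rays and is zero.

(ii) Suppose the set is nonempty. After subtracting one of its elements from $\gamma$, we may assume $\gamma\in\operatorname{span}\mathcal N$. The set is then the polyhedron $Z=\{z\in U:z\succeq\gamma\}$. The sum of coordinates attains its minimum over $Z$ at some $z^*$. For every $z\in Z$ we have $z\wedge z^*\in Z$, and minimality gives $z\wedge z^*=z^*$. Thus $Z=z^*+\mathcal N_t$. ∎

**Backward elimination.** We eliminate the decisions one stage at a time; compare Zhen et al. (2018). Let $S\subset\mathbb R^d$ be nonempty and compact. Start with $B_T=W$ and $g_T(\xi)=b-H\xi$ on $S$.

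Given $B_t$, write $B_t=[B_t'\ \ B_t'']$, where $B_t''$ multiplies $y_t$. Let $M_t$ be a matrix whose rows are nonzero and generate the cone $\{\mu\ge0:\mu^\top B_t''=0\}$. It has no rows if this cone is trivial. Define
$$B_{t-1}=M_tB_t',\qquad g_{t-1}(\xi_{[t-1]})=\sup\big\{M_t\,g_t(\xi_{[t-1]},\xi_t):(\xi_{[t-1]},\xi_t)\in S_t\big\}.\tag{4}$$
The *stage-$t$ system* is
$$B_t\,y_{[t]}\ge g_t(\xi_{[t]}).\tag{5}$$
For $t=0$ it reads $0\ge g_0$. We use three facts.

- **(E1)** Each component of $g_t$ is bounded and upper semicontinuous, and the suprema in (4) are attained. If $S$ is convex, the components are concave.
- **(E2)** A vector $y_{[t-1]}$ solves the stage-$(t-1)$ system at a history if and only if, for every continuation in $S_t$, it extends to a solution of the stage-$t$ system.
- **(E3)** A policy that is feasible on $S$ satisfies (5) on $S_t$ for every $t$.

Fact (E1) follows by induction, because nonnegative combinations and maximization over the fibers of a compact set preserve the stated properties. Fact (E2) is Farkas' lemma. Fact (E3) follows from (E2) by backward induction.

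**Regular functions.** For a finite concave function $f$ on a convex set $C$, let
$$\partial f(\zeta)=\{\gamma:f(\xi)\le f(\zeta)+\gamma^\top(\xi-\zeta)\ \ \forall\xi\in C\}.$$
Call $f$ *regular* at $\zeta$ if $\partial f(\zeta)$ is empty or a translate of $\mathcal N_C(\zeta)$. Affine functions are regular.

For finite concave functions on the same convex set and weights $\mu_i>0$, the sum rule
$$\partial\Big(\sum_i\mu_if_i\Big)(\zeta)=\sum_i\mu_i\,\partial f_i(\zeta)\tag{6}$$
holds at every point of the set (Rockafellar, 1970, Theorem 23.8). Positive combinations of regular functions are therefore regular. The next lemma shows that causal simpleness makes maximization preserve regularity as well.

**Lemma A.3.** *Let $\zeta$ be causally simple and $t\ge2$. Let $f$ be bounded and concave on $\Xi_t$ and regular at $\zeta_{[t]}$. Let $\phi(\xi_{[t-1]})$ be the supremum of $f$ over the continuations of $\xi_{[t-1]}$. If $\phi(\zeta_{[t-1]})=f(\zeta_{[t]})$, then $\phi$ is regular at $\zeta_{[t-1]}$.*

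*Proof.* An affine function of $\xi_{[t-1]}$ dominates $\phi$ exactly when it dominates $f$. Since the two values at $\zeta$ agree,
$$\partial\phi(\zeta_{[t-1]})=V_{t-1}\cap\partial f(\zeta_{[t]}).$$
If $\partial f(\zeta_{[t]})$ is nonempty, it equals $\gamma+\mathcal N_t$ with $\gamma\in V_t$. The intersection is then $V_{t-1}\cap(\gamma+\mathcal N)$, and Lemma A.2(ii) applies. ∎

We also need a standard fact about a solvable system $By\ge\beta$. Let $E$ be the set of rows that are tight at every solution. Averaging gives a solution $y^\circ$ that is strict outside $E$. By considering $y^\circ+\theta w$ for small $\theta>0$, we see that
$$B_Ew\ge0\ \Longrightarrow\ B_Ew=0.\tag{7}$$
If $E\ne\emptyset$, Stiemke's alternative then gives a vector $\mu>0$ with $\mu^\top B_E=0$.

**Lemma A.4.** *Let $C\subset\mathbb R^D$ be convex and let $\mathcal N_C(\zeta)$ be simplicial. Let the components of $f:C\to\mathbb R^m$ be concave, upper semicontinuous, and regular at $\zeta$. If $By\ge f(\xi)$ is solvable for all $\xi\in C$ near $\zeta$, then some affine function $y(\xi)$ solves it for all $\xi\in C$ near $\zeta$.*

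*Proof.* Choose $E$ and $y^\circ$ as above for $\beta=f(\zeta)$. By upper semicontinuity, every affine function with value $y^\circ$ at $\zeta$ satisfies the rows outside $E$ near $\zeta$. We may therefore assume $E\neq\emptyset$.

Let $\nu\ge0$ be nonzero with $\nu^\top B_E=0$. The concave function $\nu^\top f_E$ vanishes at $\zeta$. By solvability, it is nonpositive nearby, so it is maximized over $C$ at $\zeta$. By (6),
$$0\in\sum_{i:\,\nu_i>0}\nu_i\,\partial f_i(\zeta).$$
The choice $\nu=\mu>0$ shows that $\partial f_i(\zeta)$ is nonempty for every $i\in E$. By regularity, it equals $\gamma_i+\mathcal N_C(\zeta)$ for some $\gamma_i$.

Let $J$ have rows $\gamma_i^\top$, $i\in E$. For every $\nu$ as above, we obtain $-J^\top\nu\in\mathcal N_C(\zeta)$. Let $K$ be the dual cone of $\mathcal N_C(\zeta)$; it contains $C-\zeta$. For $v\in K$ we have $\nu^\top Jv\le0$ for all such $\nu$. By Farkas' lemma, $B_Ew\ge Jv$ is solvable for every $v\in K$.

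Since $\mathcal N_C(\zeta)$ is simplicial, there is a basis $v_1,\dots,v_D$ with
$$K=\operatorname{cone}\{v_1,\dots,v_k\}+\operatorname{span}\{v_{k+1},\dots,v_D\}.$$
Choose $w_j$ with $B_Ew_j\ge Jv_j$. For $j>k$, choose also $w_j'$ with $B_Ew_j'\ge-Jv_j$. Applying (7) to $w_j+w_j'$ shows that $B_Ew_j=Jv_j$ for these $j$.

Define $Y$ by $Yv_j=w_j$. Then $B_EYv\ge Jv$ on $K$. For every $\xi\in C$,
$$B_E\big(y^\circ+Y(\xi-\zeta)\big)\ge f_E(\zeta)+J(\xi-\zeta)\ge f_E(\xi).\qquad∎$$

**Lemma A.5.** *Let $\Xi$ be compact, let (3) be globally feasible, and perform the elimination with $S=\Xi$. Suppose that $\zeta$ is causally simple and that all components of $g_t$ are regular at $\zeta_{[t]}$ for all $t\in[T]$. Then some linear policy is feasible near $\zeta$. Its rule $y_t$ can be chosen knowing only $\zeta_{[t]}$ and the earlier rules.*

*Proof.* We construct affine rules that satisfy (5) on $\Xi_t$ near $\zeta_{[t]}$. For $t=0$, use (E3). Given the rules up to stage $t-1$, put
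$$f(\xi_{[t]})=g_t(\xi_{[t]})-B_t'\,y_{[t-1]}(\xi_{[t-1]}).$$
Its components are concave, upper semicontinuous, and regular at $\zeta_{[t]}$. By (E2), $B_t''y_t\ge f(\xi_{[t]})$ is solvable near $\zeta_{[t]}$. The cone $\mathcal N_t$ is simplicial by Lemma A.2(i). Lemma A.4 with $C=\Xi_t$ supplies $y_t$, and none of its data involves the later blocks of $\zeta$. For $t=T$, system (5) is (3). ∎

*Proof of Theorem 2.* We begin with (ii). The components of $g_T$ are affine, hence regular everywhere. Suppose that $t\ge2$ and that those of $g_t$ are regular everywhere. By (6), so are those of $M_tg_t$. Each supremum in (4) is attained at the history of some point of $\Xi$, and that point is causally simple. Lemma A.3 shows that the components of $g_{t-1}$ are regular everywhere. Now apply Lemma A.5, choosing one rule for each history, stage by stage. This gives the family in Definition 3.

For (i), only $\zeta$ is known to be causally simple. We pass to a subsystem for which all suprema are attained along $\zeta$. Intersecting $\Xi$ with a closed ball around $\zeta$ preserves $\mathcal N$ and global feasibility, so assume that $\Xi$ is compact.

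Let $E$ be the set of rows that are tight at every solution of $Wy\ge b-H\zeta$. Let $y^\circ$ be a solution that is strict outside $E$. If $E$ is empty, the constant policy $y^\circ$ works. Otherwise, perform the elimination for the subsystem of rows in $E$.

Let $\bar y$ be a globally feasible policy for the full system. We claim that $B_t\bar y_{[t]}(\zeta)=g_t(\zeta_{[t]})$ for every $t$. For $t=T$ this follows from the definition of $E$. If it holds for $t$, then (4) and (E3) give
$$M_tg_t(\zeta_{[t]})\le g_{t-1}(\zeta_{[t-1]})\le B_{t-1}\bar y_{[t-1]}(\zeta)=M_tB_t\bar y_{[t]}(\zeta)=M_tg_t(\zeta_{[t]}).$$
This proves the claim. It also shows that every supremum defining $g_{t-1}(\zeta_{[t-1]})$ is attained at $\zeta_{[t]}$.

By (6) and Lemma A.3, all components of all $g_t$ are regular along $\zeta$. Lemma A.5 gives a linear policy $y'+Y(\xi-\zeta)$ for the subsystem near $\zeta$. Applying (7) to $y'-y^\circ$ shows that every row in $E$ is tight at $y'$. By Lemma A.1, $(W_iY+H_i)^\top\in\mathcal N$ for all $i\in E$. The same lemma now shows that $y^\circ+Y(\xi-\zeta)$ is feasible for the full system near $\zeta$. ∎

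### A.2 Proofs of Theorem 3 and Proposition 1

The neighborhoods in Theorem 2(ii) vary with the point. The next lemma selects finitely many of them without looking ahead. Distances are in the maximum norm.

**Lemma A.6.** *Let $S\subset\mathbb R^d$ be nonempty and compact, and let $\rho:S\to(0,\infty)$ be any function. There is $\bar\delta>0$ with the following property. For every grid of side at most $\bar\delta$, each $\xi$ within distance $\bar\delta$ of $S$ can be assigned a point $\alpha(\xi)\in S$ such that:*

*(i) $\alpha(\xi)_{[t]}$ depends only on the cell containing $\xi_{[t]}$;*

*(ii) the closed $\bar\delta$-ball around $\xi$ lies in $B(\alpha(\xi),\rho(\alpha(\xi)))$.*

*Proof.* Set $\rho_T=\rho$ and work backward. Given $\rho_t$ and $\omega\in S_{t-1}$, cover the compact set of continuations of $\omega$ in $S_t$ by finitely many balls $B(\omega',\rho_t(\omega')/2)$ centered at such continuations. Call the centers the children of $\omega$.

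The uncovered part of $S_t$ is compact, and its projection misses $\omega$. For $t\ge2$, we can thus choose $\rho_{t-1}(\omega)>0$ so that these balls cover every $\sigma\in S_t$ with $\sigma_{[t-1]}\in B(\omega,\rho_{t-1}(\omega))$. For $t=1$, they cover all of $S_1$.

The descendants of the empty history form a finite tree. Let $\bar\delta$ be one sixth of the smallest radius $\rho_t(\omega)$ among its nodes with $t\ge1$.

Call a stage-$t$ cell $C$ relevant if it contains the history of a point within distance $\bar\delta$ of $S$. Its closed $\bar\delta$-neighborhood $\hat C$ meets $S_t$ and has diameter at most $3\bar\delta$. By induction on $t$, we assign to $C$ a stage-$t$ node $\omega_C$ with $\hat C\subset B(\omega_C,\rho_t(\omega_C))$.

Let $C^-$ be the projection of $C$ to stage $t-1$, which is also relevant; for $t=1$, its node is the root. Choose $\sigma\in\hat C\cap S_t$. Then $\sigma_{[t-1]}\in\widehat{C^-}$, so $\sigma\in B(\omega',\rho_t(\omega')/2)$ for a child $\omega'$ of $\omega_{C^-}$. Since $3\bar\delta\le\rho_t(\omega')/2$, we may take $\omega_C=\omega'$.

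Finally, let $\alpha(\xi)$ be the node assigned to the stage-$T$ cell of $\xi$. ∎

**Lemma A.7.** *Under the assumptions of Theorem 3, the upper limits of the values of MP and PL are almost surely at most $v^\star$.*

*Proof.* Let $S=\operatorname{supp}\mathbb P$ and fix $\eta\in(0,1)$. Take $(x',y')$ from B4. By continuity, it is feasible at every point of $S$. Let $\bar y^\zeta$ be the policies that Theorem 2(ii) provides for $\bar x$. For $\zeta\in S$, define
$$x=(1-\eta)x'+\eta\bar x,\qquad y^\zeta(\xi)=\bar y^\zeta(\xi)+(1-\eta)\big(y'(\zeta)-\bar y^\zeta(\zeta)\big).$$

The slack of $(x,y^\zeta)$ at $\zeta$ is a strict convex combination of the slacks of $(x',y')$ and $(\bar x,\bar y^\zeta)$. Every tight row is therefore tight for $(\bar x,\bar y^\zeta)$. The policies $y^\zeta$ and $\bar y^\zeta$ have the same slope, so Lemma A.1 shows that $(x,y^\zeta)$ is feasible near $\zeta$. The rule $y_t^\zeta$ still depends only on $\zeta_{[t]}$.

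By B2, $\|x-x'\|_\infty\le2R\eta$ and $\|y^\zeta(\zeta)-y'(\zeta)\|_\infty\le2R\eta$. Choose $\rho(\zeta)>0$ so that $(x,y^\zeta)$ is feasible on $\Xi\cap B(\zeta,\rho(\zeta))$ and
$$\|y^\zeta(\xi)-y'(\xi')\|_\infty\le3R\eta\qquad\text{for all }\xi,\xi'\in B(\zeta,\rho(\zeta))\text{ with }\xi'\in S.$$

Apply Lemma A.6. Almost surely all samples lie in $S$. For large $N$, we have $\delta_N\le\bar\delta$, and each $\mathcal U_N^i$ lies in the closed $\bar\delta$-ball around $\xi^i$. For MP, take $y^i=y^{\alpha(\xi^i)}$. For PL, use the rule $y_t^{\alpha(\xi)}$ on the cell containing $\xi_{[t]}$, for every $\xi$ at which $\alpha$ is defined, and use zero on all other cells.

Part (i) of the lemma shows that these choices are admissible. Part (ii) shows that they are feasible, and that on $\mathcal U_N^i$ they differ from $y'(\xi^i)$ by at most $3R\eta$. The objective value is thus at most
$$c^\top x'+\frac1N\sum_{i=1}^Nq^\top y'(\xi^i)+3R\eta\,(\|c\|_1+\|q\|_1).$$
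Apply the strong law of large numbers, and let $\eta\to0$ along a sequence. ∎

**Lemma A.8.** *Under B1 and B2, the following holds almost surely. Suppose that, along a subsequence, feasible solutions of MP or PL have first-stage decisions tending to $x$ and objective values tending to $v$. Then (1) has a feasible solution $(x,y)$ of cost at most $v$.*

*Proof.* Let $\Phi$ be a countable dense set of nonzero functions in $C(\Xi)$. It is also dense in $L^1(\mathbb P)$. For $\varphi\in\Phi$ and $1\le t<T$, let $\varphi_t$ be a Borel version of $\mathbb E[\varphi(\tilde\xi)\mid\tilde\xi_{[t]}]$ bounded by $\|\varphi\|_\infty$.

*Step 1: cellwise affine rules cannot predict the future.* Put $z_i=\varphi(\xi^i)-\varphi_t(\xi^i_{[t]})$. Conditional on the $N$ stage-$t$ histories, the $z_i$ are independent, centered, and bounded by $\beta=2\|\varphi\|_\infty$.

The values at these histories of the scalar functions that are affine on each cell form a subspace $L_N\subset\mathbb R^N$. Its dimension is at most $D_t+1$ times the number of cells meeting $\Xi_t$. By B1, this bound $k_N$ is $o(N)$.

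Let $\Pi_N$ be the orthogonal projection onto $L_N$. The unit sphere of $L_N$ has a $1/2$-net of at most $5^{k_N}$ points, and $\|\Pi_Nz\|_2$ is at most twice the maximum of $w^\top z$ over this net. Hoeffding's inequality gives, for each $\theta>0$,
$$\Pr\big(\|\Pi_Nz\|_2\ge2\theta\sqrt N\big)\le5^{k_N}\exp\big(-\theta^2N/(2\beta^2)\big).$$
These probabilities are summable, so $\|\Pi_Nz\|_2=o(\sqrt N)$ almost surely.

For any feasible solution of either scheme, put $u^i=y^i(\xi^i)$. Each coordinate of $(u_t^i)_{i\in[N]}$ is a vector in $L_N$ of Euclidean norm at most $R\sqrt N$. By the Cauchy–Schwarz inequality, uniformly over feasible solutions,
$$\frac1N\sum_{i=1}^Nu_t^i\big(\varphi(\xi^i)-\varphi_t(\xi^i_{[t]})\big)\to0.\tag{8}$$

*Step 2: passage to the limit.* Work on the probability-one event on which (8) holds for all $\varphi$ and $t$, the empirical measures converge weakly to $\mathbb P$, and the strong law holds for all functions $|\varphi_t-\psi|$ with $\varphi,\psi\in\Phi$.

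The measures that place mass $u^i/N$ at $\xi^i$ are bounded. Along a further subsequence, they converge weakly to a vector measure $\lambda$. For continuous $\psi$ we have $\|\int\psi\,d\lambda\|_\infty\le R\,\mathbb E|\psi|$, so $\lambda$ has a Borel density $y$ with respect to $\mathbb P$, bounded by $R$. Thus
$$\frac1N\sum_{i=1}^Nu^i\psi(\xi^i)\to\mathbb E[y\psi]\qquad\forall\psi\in C(\Xi).\tag{9}$$

The same limit holds for $\varphi_t$ in place of $\psi$, because the limiting error is at most $2R\,\mathbb E|\varphi_t-\psi|$ for every $\psi\in\Phi$. Together with (8), this yields
$$\mathbb E[y_t\varphi]=\mathbb E[y_t\varphi_t]=\mathbb E\big[\mathbb E[y_t\mid\tilde\xi_{[t]}]\,\varphi\big]\qquad\forall\varphi\in\Phi.$$
Hence $y_t=\mathbb E[y_t\mid\tilde\xi_{[t]}]$ almost surely, and we may take $y$ to be a policy.

Multiply the constraint at $\xi^i$ by $\psi(\xi^i)$, for continuous $\psi\ge0$, and average. By (9),
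$$\mathbb E\big[\psi\,(Ax+Wy+H\tilde\xi-h)\big]\ge0.$$
So $(x,y)$ is almost surely feasible. Finally, each supremum in (2) is at least $q^\top u^i$. Taking $\psi=1$ in (9) bounds the cost of $(x,y)$ by $v$. ∎

*Proof of Theorem 3.* By Lemma A.7, both schemes are almost surely feasible for large $N$. By B2, their objective values and first-stage decisions are bounded. Take any subsequence of $o(1)$-optimal solutions along which these converge, to $v$ and $x$. Lemma A.7 gives $v\le v^\star$. Lemma A.8 gives a feasible $(x,y)$ of cost at most $v$. Hence $v=v^\star$ and $(x,y)$ is optimal. ∎

*Proof of Proposition 1.* We use two classical results.

- For each matrix $B$ there is $\kappa$ such that, whenever $Bw'\ge\beta$ is solvable, the distance from any $w$ to its solution set is at most $\kappa\|\max\{\beta-Bw,0\}\|$ (Hoffman, 1952).
- A lower semicontinuous map on a metric space, with nonempty closed convex values in a Euclidean space, has a continuous selection extending any given continuous selection on a closed subset (Michael, 1956).

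Perform the elimination on $S=\operatorname{supp}\mathbb P$ with $b=h-Ax$.

*Step 1: extension.* Suppose that $0\ge g_0$. Let $K\subset S$ be compact, and let $y$ have continuous rules that satisfy (5) on $K_t$ for all $t$. We extend $y$ to a continuous policy $y'$ that is feasible on $S$.

Suppose $y'_{[t-1]}$ is continuous and satisfies (5) on $S_{t-1}$. By (E2), the sets
$$F(\xi_{[t]})=\{w:B_t''w\ge g_t(\xi_{[t]})-B_t'y'_{[t-1]}(\xi_{[t-1]})\}$$
are nonempty. The right side of the inequality is upper semicontinuous, so Hoffman's bound makes $F$ lower semicontinuous. Michael's theorem extends $y_t$ from $K_t$ to $S_t$.

Taking $x=\bar x$ and $K=\emptyset$ shows, by (E3), that (1) is feasible. Its value is finite by B2.

*Step 2: almost sure feasibility propagates backward.* Let $(x,y)$ be feasible for (1). We claim that (5) holds almost surely for all $t$. If it holds at stage $t$, then $B_{t-1}y_{[t-1]}$ dominates the conditional essential supremum of $M_tg_t$ given $\tilde\xi_{[t-1]}$. It suffices to show that this almost surely equals the supremum in (4).

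In case (i), $S$ is the product of the marginal supports and every $g_t$ is affine, so the two suprema agree. In case (ii), every continuation has positive conditional probability. In case (iii), for almost every history, the conditional law is equivalent to Lebesgue measure on a convex fiber with nonempty interior. A finite concave function has the same supremum on the fiber as on its interior, where it is continuous. This proves the claim.

*Step 3: approximation.* Given $\eta>0$, Lusin's theorem provides a compact $K\subset S$ with $\mathbb P(K)\ge1-\eta$ on which $y$ is continuous and satisfies all the systems (5). The projection $K\to K_t$ is a quotient map, so $y_t$ is continuous on $K_t$. Step 1 yields a continuous feasible policy that agrees with $y$ on $K$. Its cost differs from that of $y$ by at most $2R\|q\|_1\eta$. Applying this to near-optimal solutions proves B4. ∎

### A.3 Proof of Theorem 4

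Put $u=\xi-\zeta$. In both cases below, the system forces $y=0$ at $\zeta$, with all rows tight. By Lemma A.1, it suffices to exclude policies $y=z^\top u$, and feasibility of such a policy near $\zeta$ turns each row into an inequality for $z$ in the order $\preceq$.

*Case 1: $\mathcal N$ is not simplicial.* This case follows the idea of Dai and Ho (2026), who use the failure of the Riesz interpolation property (Aliprantis and Tourky, 2007). We give a direct argument that does not need polyhedrality.

A closed pointed convex cone is generated by its extreme rays. Since $\mathcal N$ is not simplicial, some extreme generator $a$ is a linear combination of generators of other extreme rays. Dropping the negative terms and rescaling gives
$$a\preceq p_1+\dots+p_k,$$
where each $p_j$ spans an extreme ray different from that of $a$. Choose such a relation with $k$ minimal. Pointedness gives $k\ge1$. Put $s=p_2+\dots+p_k$, and consider the following system for a stage-$T$ decision:
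$$\max\{0,(a-s)^\top u\}\le y\le\min\{a^\top u,\ p_1^\top u\}.$$

Each lower bound is below each upper bound on $\Xi$, because $a$, $p_1$, $s$ and $p_1+s-a$ belong to $\mathcal N$. The left side is therefore a continuous feasible policy.

A linear policy feasible near $\zeta$ would satisfy $0\preceq z\preceq a$, $z\preceq p_1$ and $a-s\preceq z$. Then $z$ lies on two different extreme rays, so $z=0$. This gives $a\preceq s$, contradicting the minimality of $k$.

*Case 2: $\mathcal N$ is simplicial.* There are then a stage $t$ and a vector $a\in V_t\cap\operatorname{span}\mathcal N$ with $a^+\notin V_t$. Consider the following system for a stage-$t$ decision:
$$\max\{0,a^\top u\}\le y\le(a^+)^\top u.$$

The left side depends only on $\xi_{[t]}$. It is a continuous feasible policy, because $a^+$ and $a^+-a$ belong to $\mathcal N$.

A linear policy feasible near $\zeta$ would have $z\in V_t$ with $z\succeq0$, $z\succeq a$ and $z\preceq a^+$. The first two inequalities give $z\succeq a^+$. Hence $z=a^+\notin V_t$, a contradiction. ∎
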